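# The Gap in the Quantum Minimax Theorem for Measurements with Finitely Many Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum minimax theorem holds for every closed convex class of measurements. Measurements with $m$ outcomes, followed by arbitrary classical post-processing, form a closed class that is generally not convex. In dimension $d$ this class achieves every Bayes risk once $m\ge d^2$. We determine how far it can remain from the minimax value. We consider continuous finite-dimensional models on a compact parameter space without isolated points, and lower semicontinuous losses with values in $[0,1]$. If the states commute, there is no gap for $m\ge d$. Otherwise the largest gap has exact order $m^{-2/s}$, where $s$ is a positive integer determined by the model, and every positive integer occurs. For the model of all pure states, the largest gap is $m^{-1/(d-1)}$ up to absolute constants. We also find a gap of exact order $1/m$ in an ordinary problem: estimating a pure qubit within fidelity $3/4$ from a fixed number of copies.

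## 1 Introduction

In quantum statistical decision theory [9], the statistician chooses the measurement as well as the decision rule. Tanaka [16] proved that the smallest worst-case risk equals the largest Bayes risk, and that this remains true within any closed convex class of POVMs. His motivation for restricting the class was that an optimal POVM may be difficult to implement.

A basic restriction in an experiment is the number of outcomes. It is harmless in Bayesian problems, where $d^2$ outcomes suffice in dimension $d$ [4, 17]. It is also harmless for commuting states, where $d$ outcomes reproduce every risk function. One might therefore expect the minimax theorem to extend to sufficiently large finite measurements.

We show that this extension fails in general, and we find the exact order of the failure. Let $\Delta_m$ be the increase in the minimax value when only $m$ outcomes are allowed. Classical post-processing, including randomization, is free. For lower semicontinuous losses with values in $[0,1]$, we prove three results.

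1. Every continuous, noncommuting, finite-dimensional model on a compact parameter space without isolated points has an integer $s\ge1$ such that the largest $\Delta_m$ has order $m^{-2/s}$. A single loss attains this order for all $m$ (Theorem 1).
2. For the model of all pure states in dimension $d$, the largest $\Delta_m$ lies between $\frac1{52}m^{-1/(d-1)}$ and $430\,m^{-1/(d-1)}$. Thus a small gap can require exponentially many outcomes, although every Bayes problem needs at most $d^2$ (Theorem 3).
3. For a qubit, the worst possible order $1/m$ occurs with a standard loss (Theorem 4).

The losses in the first two lower bounds are constructed for the purpose, so let us describe the third. Alice sends a pure qubit with Bloch vector $\theta$. Bob announces a direction and loses if it is more than $60^\circ$ from $\theta$. Under the uniform prior, his smallest probability of losing is $9/16$. He achieves it by measuring the spin along the vertical axis and announcing the result. However, he then loses with certainty whenever $\theta$ is on the equator.

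If Bob chooses the axis uniformly at random, his risk becomes $9/16$ for every $\theta$. This procedure uses a continuum of settings. With $m$ outcomes in total, his best worst-case risk exceeds $9/16$ by a quantity of exact order $1/m$, however he randomizes afterwards.

Several earlier results are related to ours. D'Ariano, Sacchi and Kahn [5] observed that minimax discrimination may require a nonprojective POVM. For qubit estimation under relative entropy, finite designs are minimax [12]. The closest result we know is that of Taherpour, Taherpour and Khattab [15]. For worst-direction Fisher information criteria on a qubit, they show that no finite readout is optimal and give an upper convergence bound, without a matching lower rate. Zhang, Zhang and Chitambar [19] bound the size of a parent POVM for noisy spin measurements. Exponents of the form $2/s$ are familiar from polytope approximation [7], as is the exponential complexity of approximating the state space [1]. We know of no earlier determination of the rate for general models.

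Section 2 collects the results we cite. Section 3 defines the gap and the integer $s$, and Section 4 proves the classification. Section 5 treats pure states, and Section 6 concludes. An estimate on Legendre series is deferred to the Appendix.

## 2 Preliminary

Throughout, the Hilbert space has finite dimension $d$, and $\Theta$ and $U$ are compact metric spaces. A *model* is a continuous map $\rho$ from $\Theta$ to the density operators. In finite dimension, continuity is equivalent to the regularity assumed in [16]. Identifiability is not used in the proofs there or here.

For a POVM $M$ on $U$ and a loss $w$, the risk is
$$R_M(\theta)=\int_U w(\theta,u)\operatorname{Tr}\rho(\theta)M(du).$$

**Proposition 1** [16]. If $w\ge0$ is lower semicontinuous and $\mathcal C$ is a closed convex class of POVMs, then
$$\inf_{M\in\mathcal C}\sup_\theta R_M(\theta)=\sup_\pi\inf_{M\in\mathcal C}\int R_M\,d\pi. \tag{1}$$

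**Proposition 2** [4]. Every POVM on $U$ is a mixture of POVMs supported on at most $d^2$ points.

**Proposition 3** [9, 18]. Let $W$ be a continuous Hermitian-valued function on a compact metric space $Z$. There is a Hermitian $\Upsilon$ with $\Upsilon\le W(z)$ for all $z$ and
$$\operatorname{Tr}\Upsilon=\min_M\int\operatorname{Tr}W(z)M(dz).$$

A POVM can be replaced by a finitely supported one while preserving finitely many integrals $\int\operatorname{Tr}W_i\,dM$. To see this, take its density with respect to $\operatorname{Tr}M$ and apply Carathéodory's theorem. We call this *finite reduction*.

We use the following standard facts on semialgebraic sets [6]. Quantifiers preserve semialgebraicity, and semialgebraic maps do not increase dimension. A set of dimension $s$ has a coordinate projection to $\mathbf R^s$ whose image has nonempty interior. A semialgebraic map onto a cube has a continuous section over some smaller closed cube. We also need the Yomdin–Gromov lemma for families.

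**Proposition 4** [8; 11, Section 5]. Let $\{X_t\}$ be a uniformly bounded semialgebraic family of sets of dimension at most $s$. There is an integer $J$ such that every $X_t$ is the union of the images of at most $J$ maps $(0,1)^s\to X_t$ of class $C^2$, with first and second derivatives bounded by $J$. For $s=0$, this means $|X_t|\le J$.

## 3 Decision problems with finitely many outcomes

### 3.1 Measurements and the gap

Except in Example 3, a *loss* is a lower semicontinuous function $w:\Theta\times U\to[0,1]$. A supremum over losses also ranges over $U$.

**Definition 1.** The class $\mathcal Po_m$ consists of the POVMs
$$M(B)=\sum_{j=1}^m N_j\,\nu_j(B),$$
where $(N_1,\dots,N_m)$ is a POVM and the $\nu_j$ are probability measures on $U$. We put
$$V=\inf_M\sup_\theta R_M(\theta),\qquad V_m=\inf_{M\in\mathcal Po_m}\sup_\theta R_M(\theta),\qquad \Delta_m=V_m-V.$$

If the measurement setting is chosen at random, the pair of setting and result counts as the outcome. By Propositions 1 and 2, for $m\ge d^2$ the right side of (1) with $\mathcal C=\mathcal Po_m$ equals $V$. Hence $\Delta_m$ is exactly the difference between the two sides of (1).

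**Lemma 1.** The infimum defining $V_m$ is attained. An upper bound on $\Delta_m$ that holds for all continuous losses on all finite subsets of $\Theta$ holds for all losses on $\Theta$. The supremum of $\Delta_m$ is unchanged if only continuous losses are allowed.

*Proof.* Take continuous losses $w_k\uparrow w$ and increasing finite sets $F_k$ with dense union in $\Theta$. The pairs $(N,\nu)$ form a compact space. On it, the functions $f_k=\max_{F_k}R_M^{w_k}$ are continuous. They increase to $f=\sup_\Theta R_M^w$, by continuity of $R_M^{w_k}$ in $\theta$ and monotone convergence.

The nested compact sets $\{f_k\le\lim_l\min f_l\}$ have a common point. Thus $f$ has a minimum, and $\min f_k\to V_m$. Replacing $w$ by $w_k$, or $\Theta$ by $F_k$, cannot increase $V$. The remaining assertions follow. ∎

### 3.2 Losses that test a measurement

For $F\subseteq\Theta$, define
$$\operatorname{dist}_F(M,M_0)=\sup_{\theta\in F}\sup_B\big|\operatorname{Tr}\rho(\theta)\{M(B)-M_0(B)\}\big|.$$
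The next lemma adapts the idea of Le Cam's randomization criterion [10].

**Lemma 2.** Suppose that $\Theta$ has no isolated points. Let $F\subset\Theta$ be finite and let $M_0$ be a POVM on $U$.

(i) There is a loss with $V=\frac12$ such that every $M$ satisfies $\sup_\theta R_M(\theta)\ge\frac12+\frac12\operatorname{dist}_F(M,M_0)$.

(ii) There is a continuous loss for which every minimax POVM satisfies $\operatorname{dist}_F(M,M_0)=0$.

*Proof.* Let $f_1,f_2,\dots$ list a countable dense subset of $C(U,[0,1])$, with every member repeated infinitely often. For each $\theta_i\in F$, choose points $\theta_{ik}\to\theta_i$ and open balls around them. Take the balls pairwise disjoint, disjoint from $F$, and with radii tending to zero. Let $b_{ik}:\Theta\to[0,1]$ be continuous, equal to one at $\theta_{ik}$ and zero outside its ball. Set
$$g_k(\theta,u)=f_k(u)-\int f_k(u')\operatorname{Tr}\rho(\theta)M_0(du').$$

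For (i), let $w=\frac12+\frac12\sum b_{ik}g_k$ for $\theta\notin F$, and $w=0$ for $\theta\in F$. The sum is locally finite outside $F$, so $w$ is lower semicontinuous. We have $R_{M_0}\le\frac12$ and
$$R_M(\theta_{ik})=\tfrac12+\tfrac12\int f_k\operatorname{Tr}\rho(\theta_{ik})(M-M_0)(du).$$
Let $k\to\infty$ along the repetitions of each function, and then take the supremum over functions and over $i$. This gives the inequality, and hence $V=\frac12$.

For (ii), use $w=\frac12+\frac12\sum k^{-1}b_{ik}g_k$ everywhere. Then $R_{M_0}\equiv\frac12$, and every POVM has risk $\frac12$ on $F$. So a minimax POVM makes all the integrals above nonpositive. The same limit gives $\operatorname{dist}_F(M,M_0)=0$. ∎

### 3.3 The index of a model

Let $\mathcal L$ be the real span of the model. Choose a basis $\rho_i=\rho(\theta_i)$, $1\le i\le D$, and put $\sigma=D^{-1}\sum\rho_i$. Restricting the Hilbert space to the support of $\sigma$ changes neither $V$ nor $V_m$, so we assume $\sigma>0$.

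For a nonzero $A\ge0$, its likelihood vector is
$$x(A)=\Big(\frac{\operatorname{Tr}\rho_iA}{\operatorname{Tr}\sigma A}\Big)_{i=1}^D\in\Lambda:=\Big\{x\in\mathbf R_{\ge0}^D:\sum x_i=D\Big\}.$$
A nonzero projection $P$ is *flat* if $P\rho_iP=x_iP\sigma P$ for all $i$ and some $x\in\Lambda$. All nonzero effects supported in a flat projection have the same likelihood vector. Flat projections form a closed set.

**Definition 2.** Let $\Upsilon$ be Hermitian. A pair $(A,W)$, with $0\ne A\ge0$ and $W\in\mathcal L$, is *$\Upsilon$-critical* if $\operatorname{Tr}(W-\Upsilon)A=0$ and
$$\operatorname{Tr}(W-\Upsilon)B\ge|x(B)-x(A)|^2\operatorname{Tr}\sigma B\qquad\text{for all nonzero }B\ge0. \tag{2}$$
We then also call $A$ $\Upsilon$-critical.

**Definition 3.** Let $X_\Upsilon$ be the set of vectors $x(A_0)$, where $(A_0,\dots,A_{d^2})$ ranges over POVMs whose effects are all $\Upsilon$-critical. The *index* of the model is
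$$s=\max_\Upsilon\dim X_\Upsilon.$$

The sets $X_\Upsilon$ form a semialgebraic family, and Lemma 4 shows that some of them are nonempty.

**Lemma 3.** If $(A,W)$ is $\Upsilon$-critical, the projection $P$ onto $\ker(W-\Upsilon)$ is flat and $A=PAP$. Moreover, $P$ is determined by $\Upsilon$ and $x(A)$.

*Proof.* By (2), $W-\Upsilon\ge0$, so $A=PAP$. Again by (2), $x(\psi\psi^*)=x(A)$ for each unit vector $\psi$ in the range of $P$. Thus $P$ is flat.

Let $(A',W')$ be another critical pair with $x(A')=x(A)$. Since $W'-W\in\mathcal L$, there is a number $c$ such that $\operatorname{Tr}(W'-W)B=c\operatorname{Tr}\sigma B$ whenever $x(B)=x(A)$. Taking $B=A$ gives $c\ge0$, and taking $B=A'$ gives $c\le0$. Taking $B=\psi\psi^*$ now shows that $\ker(W-\Upsilon)\subseteq\ker(W'-\Upsilon)$. The reverse inclusion follows by symmetry. ∎

Let $\mathcal Q_\Upsilon$ be the set of projections attached in this way to points of $X_\Upsilon$. These sets form a semialgebraic family with $\dim\mathcal Q_\Upsilon\le s$. Every point of $X_\Upsilon$ lies in $\Lambda$ and is the likelihood vector of a pure state. Therefore
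$$s\le\min\{D-1,\ 2d-2\}. \tag{3}$$

## 4 The gap in the quantum minimax theorem

In this section, positive constants $c,C$ may depend on the model, but not on the loss or on $m$.

We first use a least favorable prior for a perturbed problem to show that critical effects suffice. In the perturbed problem, the statistician is also asked to report the likelihood vector.

**Lemma 4.** Consider a continuous loss on a finite set $F\subseteq\Theta$, with minimax value $V$. For every $\eta>0$, there are a Hermitian $\Upsilon$ and a finitely supported POVM $M$ with $\max_FR_M\le V+\eta$, each of whose effects is supported in a member of $\mathcal Q_\Upsilon$.

*Proof.* For $x\in\Lambda$, put $Q(x)=|x|^2\sigma-2\sum x_i\rho_i$. Then
$$\operatorname{Tr}\{Q(x)-Q(x(B))\}B=|x-x(B)|^2\operatorname{Tr}\sigma B. \tag{4}$$
For a POVM on $Z=U\times\Lambda$, let $q(M)=\int\operatorname{Tr}Q(x)M(du,dx)$. This number lies in $[-2D^2,D^2]$.

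Set $t=\eta/(3D^2)$. By Sion's theorem [13], the function
$$\sum_{\theta\in F}\pi(\theta)R_M(\theta)+t\,q(M)$$
has a saddle point $(M,\pi)$. By finite reduction, we may assume that $M$ has finitely many nonzero effects $A_z$. Comparison with a minimax POVM gives $\max_FR_M\le V+\eta$.

The POVM $M$ minimizes $\int\operatorname{Tr}W\,dM$, where
$$W(u,x)=Q(x)+t^{-1}\sum_\theta\pi(\theta)w(\theta,u)\rho(\theta)\in\mathcal L.$$
Take $\Upsilon$ from Proposition 3. Then $\operatorname{Tr}(W(z)-\Upsilon)A_z=0$ for every $z=(u,x)$ in the support. Since $W(u,x(B))\ge\Upsilon$, equation (4) gives
$$\operatorname{Tr}(W(z)-\Upsilon)B\ge|x-x(B)|^2\operatorname{Tr}\sigma B.$$
Taking $B=A_z$ yields $x=x(A_z)$. Thus $(A_z,W(z))$ is $\Upsilon$-critical.

Positive multiples of critical effects are critical. By Carathéodory's theorem for cones, $I-A_z/2$ is a sum of at most $d^2$ critical effects. After splitting, it is a sum of exactly $d^2$. Hence $x(A_z)\in X_\Upsilon$, and Lemma 3 completes the proof. ∎

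**Lemma 5.** Let $\{\mathcal Q_t\}$ be a semialgebraic family of sets of flat projections, each set of dimension at most $r$. Let $M$ be a finitely supported POVM whose effects are supported in members of one $\mathcal Q_t$.

If $r\ge1$, then for every $m$ some $M'\in\mathcal Po_m$ satisfies $R_{M'}\le R_M+Cm^{-2/r}$. If $r=0$, some $M'\in\mathcal Po_J$ has the same risk as $M$. The constants $C$ and $J$ may depend on the family, but not on $t$ or $M$.

*Proof.* Let the effect $A_z$ give the decision $u_z$ and be supported in $P_z\in\mathcal Q_t$. Suppose first that $r\ge1$. The maps $\phi_a$ of Proposition 4 extend continuously to $[0,1]^r$, and their values remain flat. Write $P_z=\phi_{a_z}(y_z)$.

In each cube take a grid of mesh $1/k$. Let $g$ range over the vertices of all these grids, and let $P_g$ be the corresponding projection. Let $\lambda_{z,g}\ge0$ be the multilinear interpolation weights of $y_z$ in cube $a_z$, with zero weights in the other cubes. Put
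$$B_{z,g}=\lambda_{z,g}P_gA_zP_g,\qquad N_g=\sum_zB_{z,g}.$$
The second derivatives of $y\mapsto\phi_a(y)A_z\phi_a(y)$ are bounded by $C\operatorname{Tr}A_z$. Since $\sum\operatorname{Tr}A_z=d$, interpolation gives
$$\sum_z\Big\|\sum_gB_{z,g}-A_z\Big\|\le\delta:=Ck^{-2}.$$
Thus the operators $N_g/(1+\delta)$, together with a remainder between $0$ and $2\delta I$, form a POVM.

After outcome $g$, announce $u_z$ with probability $\operatorname{Tr}\sigma B_{z,g}/\operatorname{Tr}\sigma N_g$, ignoring zero effects. After the remainder, announce anything. Because $P_g$ is flat, the joint probability of $(g,z)$ under $\rho(\theta)$ is exactly $\operatorname{Tr}\rho(\theta)B_{z,g}/(1+\delta)$.

The risk is therefore at most $R_M+3\delta$, and there are at most $J(k+1)^r+1$ outcomes. Choose $k$ of order $m^{1/r}$. Small values of $m$ are covered by enlarging $C$.

If $r=0$, there are at most $J$ projections. Merge the effects having the same $P_z$ and use the same post-processing. No error arises. ∎

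The next lemma gives the matching obstruction.

**Lemma 6.** Suppose that $s\ge1$, and let $F=\{\theta_1,\dots,\theta_D\}$. There is a POVM $M_0$ on a compact space such that
$$\operatorname{dist}_F(M,M_0)\ge cm^{-2/s}\qquad\text{for all }m\ge1\text{ and }M\in\mathcal Po_m.$$

*Proof.* Fix $\Upsilon$ with $\dim X_\Upsilon=s$. By the facts in Section 2, there are a coordinate projection $p$, a closed cube $\Omega\subset\mathbf R^s$, and continuous critical pairs $(A_i(y),W_i(y))$ for $y\in\Omega$ and $0\le i\le d^2$, such that
$$\sum_iA_i(y)=I,\qquad p(x(A_0(y)))=y.$$
Let $U=\Omega\times\{0,\dots,d^2\}$ and $M_0(dy,i)=A_i(y)\,dy$, where $dy$ is normalized Lebesgue measure. Write $W(u)=W_i(y)$ for $u=(y,i)$, and put $a=\min_y\operatorname{Tr}\sigma A_0(y)>0$.

Let $M=\sum N_j\nu_j\in\mathcal Po_m$, with zero effects omitted, and let $\varepsilon=\operatorname{dist}_F(M,M_0)$. The coefficients of $W(u)$ in the basis $\rho_1,\dots,\rho_D$ are bounded. Also $\int\operatorname{Tr}(W-\Upsilon)\,dM_0=0$. Hence
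$$\int\operatorname{Tr}(W-\Upsilon)\,dM=\int\operatorname{Tr}W\,d(M-M_0)\le C\varepsilon.$$

Let $E$ be the set of points $(y,0)$ such that $y$ is at distance at least $h$ from every $p(x(N_j))$. For $h=cm^{-1/s}$ with $c$ small, these $y$ fill at least half of $\Omega$. Applying (2) to each $N_j$ gives
$$\int\operatorname{Tr}(W-\Upsilon)\,dM\ge h^2\operatorname{Tr}\sigma M(E)\ge h^2(a/2-\varepsilon).$$
Therefore $\varepsilon\ge ah^2/(2C+2h^2)$. ∎

It remains to understand when $s=0$. For two states $\rho,\rho'$ and a finite POVM $N$, put
$$p_j=\operatorname{Tr}\rho N_j,\qquad q_j=\operatorname{Tr}\rho'N_j,\qquad\Psi(N)=\sum_{j,l}|p_jq_l-p_lq_j|.$$
The number $\frac12+\frac14\Psi(N)$ is the area under the ROC curve of the resulting classical testing problem (see [3] for quantum ROC curves). By the triangle inequality, post-processing cannot increase $\Psi$.

**Lemma 7.** If $\Psi$ has a maximizer among all finite POVMs, then $\rho$ and $\rho'$ commute.

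*Proof.* Let $N$ be a maximizer. Merging outcomes without changing $\Psi$, we may assume that the vectors $(p_j,q_j)$ are nonzero and pairwise nonproportional. Put $T_j=q_j\rho-p_j\rho'$.

First split $N_j$ into $B$ and $N_j-B$, where $0\le B\le N_j$. This increases $\Psi$ by at least $2|\operatorname{Tr}T_jB|$. Hence $\operatorname{Tr}T_jB=0$ for all such $B$, which means
$$N_j^{1/2}T_jN_j^{1/2}=0. \tag{5}$$

Next let $X$ be Hermitian and put $N_j(t)=e^{itX}N_je^{-itX}$. Consider the POVM with effects $\frac12N_j(t)$ and $\frac12N_j(-t)$ for all $j$. For $j\ne l$, the determinant $p_jq_l-p_lq_j$ is nonzero. The four terms of $\Psi$ arising from $(j,l)$ therefore have a sum that is smooth and even in $t$ near zero. The terms with $j=l$ contribute a first-order gain. Altogether, the value of $\Psi$ is
$$\Psi(N)+|t|\sum_j\big|\operatorname{Tr}T_j[X,N_j]\big|+O(t^2).$$
Maximality for every $X$ forces $[T_j,N_j]=0$. Together with (5), this gives $T_jN_j=0$, that is,
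$$\rho N_j=\frac{p_j}{p_j+q_j}(\rho+\rho')N_j.$$
Summing over $j$, we obtain $\rho=(\rho+\rho')Y$ with $Y$ Hermitian. Taking adjoints shows that $Y$ commutes with $\rho+\rho'$. So $\rho$ commutes with $\rho+\rho'$, and hence with $\rho'$. ∎

We can now state the main result.

**Theorem 1.** Let $\rho$ be a continuous model in dimension $d<\infty$ on a compact metric space without isolated points, and let $s$ be its index. Losses are lower semicontinuous with values in $[0,1]$.

(i) We have $s=0$ if and only if the states commute. In that case $\Delta_m=0$ for every loss and every $m\ge d$.

(ii) If $s\ge1$, then $\Delta_m\le Cm^{-2/s}$ for every loss and every $m\ge1$.

(iii) If $s\ge1$, there is one loss such that $\Delta_m\ge cm^{-2/s}$ for every $m\ge1$.

*Proof.* For (ii), apply Lemmas 4 and 5 to the family $\{\mathcal Q_\Upsilon\}$. The constant does not depend on $\Upsilon$, so we may let $\eta\to0$. Lemma 1 extends the bound to all losses. Part (iii) follows from Lemmas 6 and 2(i).

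Suppose that the states have a common eigenbasis $(e_j)$. For any $M$, the choice $N_j=e_je_j^*$ and $\nu_j(B)=\langle e_j,M(B)e_j\rangle$ gives the same risk. Hence $\Delta_d=0$, and (iii) implies $s=0$.

Conversely, let $s=0$. Lemmas 1, 4 and 5 give an integer $J$ such that $\Delta_J=0$ for every loss. Fix two states of the model and a finite POVM $M_0$. By Lemma 2(i) and the attainment of $V_J$, a post-processing of some $J$-outcome POVM $N$ reproduces the distributions of $M_0$ under both states. Thus $\Psi(M_0)\le\Psi(N)$.

By compactness, $\Psi$ has a maximizer among $J$-outcome POVMs. It is then a maximizer among all finite POVMs, and Lemma 7 shows that the two states commute. ∎

In particular, the index of such a model does not depend on the basis used to define it.

**Corollary 2.** Under the assumptions of Theorem 1, suppose that the states do not commute. Then the supremum of $\Delta_m$ over continuous losses has order $m^{-2/s}$. There is also a single continuous loss for which no minimax POVM belongs to any $\mathcal Po_m$.

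*Proof.* The first assertion follows from Theorem 1 and Lemma 1. The second follows from Lemmas 6 and 2(ii). ∎

Some assumption on $\Theta$ is needed for these lower bounds. If $\Theta$ is finite, Carathéodory's theorem gives $\Delta_m=0$ for $m\ge d^2+|\Theta|$.

**Example 1.** Let $\rho(\theta)=(1-\theta)\rho_0+\theta\rho_1$ for $0\le\theta\le1$, where $\rho_0$ and $\rho_1$ do not commute. Then $D=2$, so (3) and Theorem 1 give $s=1$. The largest gap has order $m^{-2}$ in every dimension.

**Example 2.** Consider all real pure states in dimension $d\ge2$. We show that $s=d-1$, so that every positive integer occurs.

For a real unit vector $v$ and a state $B$, we have $\|B-vv^*\|_1^2\le4\operatorname{Tr}(I-vv^*)B$. The map $x$ is Lipschitz on states. Hence $(vv^*,C(I-vv^*))$ is $0$-critical for large $C$. Every $v$ belongs to a real orthonormal basis, and $x$ is injective on real states. Thus $\dim X_0\ge d-1$.

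Conversely, replacing effects by their real parts preserves all risks. After finite reduction, split the effects into real rank-one effects. Their support projections are flat and lie in a set of dimension $d-1$. Lemmas 1 and 5 give $\Delta_m\le Cm^{-2/(d-1)}$, so $s\le d-1$.

## 5 Pure states

### 5.1 Dependence on the dimension

For the model of all pure states, the constants can be chosen independently of $d$.

**Theorem 3.** Let $d\ge2$ and $m\ge1$. Every continuous model in dimension $d$ and every loss with values in $[0,1]$ satisfy $\Delta_m\le430\,m^{-1/(d-1)}$. For the model of all pure states,
$$\sup_w\Delta_m\ge\tfrac1{52}\,m^{-1/(d-1)}.$$
In particular, this model has index $2d-2$.

*Proof. Upper bound.* Let $0<\varepsilon<1$. By Lemma 1, finite reduction and spectral decomposition, it suffices to treat a POVM $M$ with finitely many effects $a_z\psi_z\psi_z^*$. Here $\|\psi_z\|=1$ and $\sum a_z=d$.

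Given a unit vector $\psi$, let $\psi_i$ be a coordinate of largest modulus. Choose $c\in\mathbf C$ with $1\le|c|<2$ such that $c\psi_i=2^{-k}$ for an integer $0\le k\le\frac12\log_2d$. Put $h=\sqrt{2\varepsilon/d}$. Round the real and imaginary parts of the other coordinates of $c\psi$ to adjacent multiples of $h$, independently and without bias. Each complex coordinate of the resulting vector $\phi$ has variance at most $h^2/2$. Therefore
$$\psi\psi^*\le|c|^{-2}\,\mathbf E\,\phi\phi^*\le\psi\psi^*+\frac\varepsilon dI. \tag{6}$$

There are at most $d^2\le4^{d-1}$ pairs $(i,k)$. For each pair, the rounded coordinates lie in $h\mathbf Z^{2d-2}$. The cubes of side $h$ centered at the possible points lie in a ball of radius $2+\frac32h\sqrt{2d-2}\le5$. The number of these points is at most
$$\frac{(25\pi)^{d-1}}{(d-1)!}\Big(\frac d{2\varepsilon}\Big)^{d-1}\le\Big(\frac{25\pi e}{2\varepsilon}\Big)^{d-1}.$$
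So $\phi$ takes at most $(428/\varepsilon)^{d-1}$ values in total.

Replace the effect indexed by $z$ with the effects
$$\frac{a_z\Pr(\phi\mid z)}{(1+\varepsilon)|c_z|^2}\,\phi\phi^*,$$
keeping its decision. By (6), the sum of all these effects is at most $I$. Add a remainder to obtain a POVM $M'$.

Effects with the same $\phi$ are proportional and can be merged before post-processing. Thus $M'\in\mathcal Po_m$ whenever $m\ge(430/\varepsilon)^{d-1}$. Moreover, $M'\ge M/(1+\varepsilon)$ as operator-valued measures, so $R_{M'}\le R_M+\varepsilon$. This proves the upper bound.

*Lower bound.* Let $du$ be the invariant probability measure on pure states, and put $M_0(du)=d\,uu^*\,du$. For $M=\sum N_j\nu_j\in\mathcal Po_m$, write $\varepsilon=\operatorname{dist}_\Theta(M,M_0)$.

For uniformly distributed $\psi$, the variable $T=|\langle u,\psi\rangle|^2$ satisfies $\Pr(T>t)=(1-t)^{d-1}$. By symmetry,
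$$\int_{T\ge1/d}\psi\psi^*\,d\psi=\alpha I-\gamma(I-uu^*)$$
for some $\alpha$, where
$$\gamma=\frac{\mathbf E(dT-1)_+}{d-1}=\frac{(1-1/d)^{d-1}}d\ge\frac1{ed}.$$
For each $\psi$, compare the probabilities of the event $\{u:T\ge1/d\}$ under $M_0$ and $M$. Averaging over $\psi$ gives
$$\varepsilon\ge\frac1{ed}\int\operatorname{Tr}(I-uu^*)M(du). \tag{7}$$

Let $\phi_j$ be a top unit eigenvector of $N_j$. The other eigenvalues are at most $\frac12\operatorname{Tr}N_j$, so
$$\operatorname{Tr}(I-uu^*)N_j\ge\tfrac12\big(1-|\langle u,\phi_j\rangle|^2\big)\operatorname{Tr}N_j.$$
Put $\eta=(2m)^{-1/(d-1)}$. The set $E$ on which $1-|\langle u,\phi_j\rangle|^2\ge\eta$ for all $j$ has measure at least $\frac12$. Since $I/d$ is an average of pure states, $\operatorname{Tr}M(E)\ge d(\frac12-\varepsilon)$. Now (7) gives $\varepsilon\ge\frac\eta{2e}(\frac12-\varepsilon)$. Hence
$$\varepsilon\ge\frac\eta{4e+2}\ge\frac1{26}m^{-1/(d-1)}.$$
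Apply Lemma 2(i) to arbitrarily fine finite nets $F\subset\Theta$. For these nets, $\operatorname{dist}_F$ approaches $\operatorname{dist}_\Theta$ uniformly in $M$, and the lower bound follows. ∎

### 5.2 Estimation of a direction

We return to Alice and Bob. Let $\Theta=U=S^2$, with normalized area measure. Fix $n\ge1$, and let $\Pi_\theta=|\theta\rangle\langle\theta|^{\otimes n}$ act on the symmetric subspace of $n$ qubits. The model is $\rho(\theta)=\Pi_\theta$. The loss is one if $\theta\cdot u<\frac12$, that is, if the single-copy fidelity is below $3/4$, and zero otherwise. Constants in this subsection and in the Appendix depend only on $n$.

Define
$$(T\mu)(\theta)=\int k(\theta\cdot u)\,\mu(du),\qquad k(t)=(n+1)\Big(\frac{1+t}2\Big)^n1_{\{t\ge1/2\}}.$$
We invert $T$ on high-degree spherical harmonics. As in the discrepancy theory of caps of one radius [2], this depends on the multipliers avoiding zeros. The following lemma is proved in the Appendix.

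**Lemma 8.** There is an integer $\ell_0\ge1$ with the following property. Let $\varphi$ be a real polynomial on $S^2$ of degree at most $L$, where $L\ge1$. Suppose that $\|\varphi\|_\infty\le2$ and that $\varphi$ has no harmonic component of degree below $\ell_0$. Then $\varphi=Th$ for a real polynomial $h$ satisfying
$$\int h=0,\qquad\|h\|_\infty\le CL^2,\qquad\sup_u\Big\|\int_{\theta\cdot u\ge1/2}h(\theta)\Pi_\theta\,d\theta\Big\|\le CL.$$

We also use a Jackson kernel $J_L$. This is a nonnegative polynomial of degree at most $L$ such that
$$\int J_L(x\cdot u)\,du=1,\qquad\int|x-u|^2J_L(x\cdot u)\,du\le CL^{-2}.$$
For example, normalize $J_L(\cos t)\propto\{\sin(rt/2)/\sin(t/2)\}^6$ with $r=\lfloor L/3\rfloor+1$.

**Theorem 4.** For each fixed $n$, this problem has $V=(3/4)^{n+1}$, and $c/m\le\Delta_m\le C/m$ for all $m\ge1$.

*Proof.* The operator $C_u=\int_{\theta\cdot u\ge1/2}\Pi_\theta\,d\theta$ is diagonal in the spin basis along $u$. Its eigenvalues are
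$$\gamma_j=\int_{3/4}^1\binom njt^{n-j}(1-t)^j\,dt,\qquad0\le j\le n.$$
The number $(n+1)\gamma_j$ is the probability that the $(j+1)$th largest of $n+1$ independent uniform variables on $[0,1]$ exceeds $3/4$. So the $\gamma_j$ strictly decrease, and $\gamma_0$ belongs to the range of $\Pi_u$. With $e(M)=\int\operatorname{Tr}(I-\Pi_u)M(du)$, we obtain
$$(\gamma_0-\gamma_1)e(M)\le\int R_M\,d\theta-(3/4)^{n+1}\le\gamma_0e(M). \tag{8}$$
The POVM $(n+1)\Pi_u\,du$ has constant risk and $e=0$. This gives the value of $V$.

*Upper bound.* By Carathéodory's theorem, there are at most $(L+n+1)^2$ points $x_j$ with positive weights $a_j$ that integrate all polynomials of degree at most $L+n$ exactly. Set
$$M(du)=(n+1)\sum_ja_j\Pi_{x_j}J_L(x_j\cdot u)\,du.$$
This POVM belongs to $\mathcal Po_{(L+n+1)^2}$. By exactness, it equals $(n+1)\{\int\Pi_xJ_L(x\cdot u)\,dx\}\,du$, so it is covariant and has constant risk. Since $e(M)\le CL^{-2}$, inequality (8) gives $\Delta_m\le C/m$.

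*Lower bound.* Let $M=\sum N_j\nu_j\in\mathcal Po_m$ satisfy $R_M\le V+\varepsilon$. By (8),
$$e(M)\le C\varepsilon,\qquad\|R_M-V\|_1\le2\varepsilon. \tag{9}$$
Write $M(du)=(n+1)\tau(u)\mu(du)$, where $\mu$ is a probability measure and each $\tau(u)$ is a state. The inequality $\|\tau-\Pi_u\|_1^2\le4\operatorname{Tr}(I-\Pi_u)\tau$ gives
$$\int\|\tau(u)-\Pi_u\|_1\,\mu(du)\le C\sqrt\varepsilon. \tag{10}$$

Let $u_j$ maximize $\operatorname{Tr}\Pi_uN_j$ over $u$. Then
$$2\operatorname{Tr}\Pi_uN_j\le\|\Pi_u+\Pi_{u_j}\|\operatorname{Tr}N_j\le\big(2-|u-u_j|^2/8\big)\operatorname{Tr}N_j.$$
Together with (9), this shows that $r(u)=\min_j|u-u_j|$ satisfies $\int r^2\,d\mu\le C\varepsilon$.

Put $\delta=1/(\ell_0\sqrt m)$ and $f=(1-r/\delta)_+$. A cap of chordal radius $\delta$ has area $\delta^2/4$. Therefore
$$\int f\,du\le\frac1{4\ell_0^2},\qquad\int f\,d\mu\ge1-C\sqrt{m\varepsilon}.$$
The function $f$ is $\delta^{-1}$-Lipschitz. For $L=\lceil C\sqrt m\,\rceil$ with $C$ large, $g=J_L*f$ satisfies $\|g-f\|_\infty\le\frac14$. The part of $g$ of degree below $\ell_0$ has supremum norm at most $\ell_0^2\|g\|_1\le\frac14$. Subtracting this part gives a polynomial $\varphi$ as in Lemma 8, with
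$$\int\varphi\,d\mu\ge\tfrac12-C\sqrt{m\varepsilon}. \tag{11}$$

On the other hand, $1-R_M=T\mu+E$, where
$$E(\theta)=(n+1)\int_{\theta\cdot u\ge1/2}\operatorname{Tr}\Pi_\theta\{\tau(u)-\Pi_u\}\,\mu(du).$$
Take $h$ from Lemma 8. Using $\int h=0$, (9) and (10), we find
$$\int\varphi\,d\mu=\int h\,T\mu\,d\theta=\int h(V-R_M)\,d\theta-\int hE\,d\theta\le CL^2\varepsilon+CL\sqrt\varepsilon.$$
With (11), this gives $\frac12\le C(m\varepsilon+\sqrt{m\varepsilon})$. Hence $\varepsilon\ge c/m$. ∎

For $n=1$, Theorem 3 shows that no loss with values in $[0,1]$ gives a gap of larger order. Proposition 1 also allows unbounded losses, and for these the upper bounds fail completely.

**Example 3.** Take $n=1$ and $w(\theta,u)=|\theta-u|^{-3}$, with value $+\infty$ on the diagonal. The POVM $2(I-\Pi_u)\,du$ has risk $\frac12\int|\theta-u|^{-1}du=\frac12$. Thus $V\le\frac12$.

Now let $M\in\mathcal Po_m$ and choose $N_j\ne0$. The function $p(\theta)=\operatorname{Tr}\Pi_\theta N_j$ has at most one zero. If $\nu_j$ gives positive mass to $\{p>0\}$, Tonelli's theorem gives $\int R_M\,d\theta=\infty$. Otherwise $\nu_j=\delta_z$ and $p(\theta)=a|\theta-z|^2$ with $a>0$. Then $R_M(\theta)\ge a/|\theta-z|$ for $\theta\ne z$. In both cases the risk is unbounded, so $V_m=\infty$ for every $m$.

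## 6 Concluding remarks

Under the assumptions of Theorem 1, the minimax equality extends to sufficiently large finite measurements, for all bounded losses, exactly when the model is commutative. For every other such model, one integer determines the order of the largest gap. The obstruction comes from the worst-case criterion alone, since every Bayes risk is already achieved with $d^2$ outcomes.

We have no closed formula for the index of a general model, and the constants in Theorem 1 are not explicit. Particular losses may converge much faster than the worst one. It also remains to determine how the constants in Theorem 4 depend on the number of copies.

## Appendix A. Proof of Lemma 8

### A.1 The multipliers

Let $P_\ell$ be the Legendre polynomials. On harmonics of degree $\ell$, the operator $T$ acts by
$$\lambda_\ell=\tfrac12\int_{1/2}^1k(t)P_\ell(t)\,dt.$$
For $\ell\ge1$, the function $(P_{\ell+1}-P_{\ell-1})/(2\ell+1)$ is the primitive of $P_\ell$ that vanishes at $1$. Integrate by parts twice and use $|P_\ell(\cos t)|\le(\ell\sin t)^{-1/2}$ [14, Theorem 7.3.3]. This gives
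$$\lambda_\ell=\frac{k(1/2)}{2(2\ell+1)}\{P_{\ell-1}(1/2)-P_{\ell+1}(1/2)\}+O(\ell^{-5/2}).$$
For fixed $0<t<\pi$, Laplace's formula [14, Theorem 8.21.2] states that
$$P_\ell(\cos t)=\Big(\frac2{\pi\ell\sin t}\Big)^{1/2}\cos\big((\ell+\tfrac12)t-\tfrac\pi4\big)+O(\ell^{-3/2}).$$
At $t=\pi/3$ we obtain, for some $b>0$,
$$\lambda_\ell=b\,\ell^{-3/2}\Big\{\sin\Big(\frac{\ell\pi}3-\frac\pi{12}\Big)+O(\ell^{-1})\Big\}. \tag{12}$$
The sine has modulus at least $\sin(\pi/12)$ and changes sign when $\ell$ increases by three. Choose $\ell_0\ge1$ so that $|\lambda_\ell|\ge c\ell^{-3/2}$ for $\ell\ge\ell_0$. The same calculation shows that the multipliers of the cap kernel $1_{\{t\ge1/2\}}$ are $O((1+\ell)^{-3/2})$.

Write $\varphi_\ell$ for the harmonic components of $\varphi$, and set $h=\sum\varphi_\ell/\lambda_\ell$. Then $Th=\varphi$ and $\int h=0$.

### A.2 The two bounds

Let $\chi$ equal one on $[0,1]$, vanish on $[2,\infty)$, and be linear in between. Then $h=\kappa*\varphi$, where $\kappa=\sum c_\ell P_\ell$ and
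$$c_\ell=(2\ell+1)\chi(\ell/L)/\lambda_\ell\quad(\ell\ge\ell_0),\qquad c_\ell=0\quad(\ell<\ell_0).$$
By (12),
$$|c_\ell|\le C(1+|\ell|)^{5/2},\qquad|c_\ell+c_{\ell+3}|\le C(1+|\ell|)^{3/2}.$$

Put $q(t)=(t-\frac12)(t+1)$. By the recurrence $(2\ell+1)tP_\ell=(\ell+1)P_{\ell+1}+\ell P_{\ell-1}$, the $\ell$th Legendre coefficient of $q\kappa$ is
$$\tfrac14(c_{\ell-2}+c_{\ell+1})+\tfrac14(c_{\ell-1}+c_{\ell+2})+O((1+\ell)^{3/2})=O((1+\ell)^{3/2}).$$
It vanishes for $\ell>2L+2$.

Use the measure $dt/2$ on $[-1,1]$, for which $\|P_\ell\|_2^2=1/(2\ell+1)$. We get $\|\kappa\|_2\le CL^{5/2}$ and $\|q\kappa\|_2\le CL^{3/2}$. Since the zeros of $q$ are simple, $\|(1+L|q|)^{-1}\|_2\le CL^{-1/2}$. The Cauchy–Schwarz inequality now gives
$$\|\kappa\|_1\le\|(1+L|q|)\kappa\|_2\,\|(1+L|q|)^{-1}\|_2\le CL^2.$$
Thus $\|h\|_\infty\le CL^2$.

Finally, each matrix entry $Y(\theta)$ of $\Pi_\theta$ is a polynomial of degree at most $n$, with $|Y|\le1$. The component $(hY)_\ell$ involves only the components $h_j$ with $|j-\ell|\le n$. Hence
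$$\|(hY)_\ell\|_2^2\le C(1+\ell)^3\sum_{|j-\ell|\le n}\|\varphi_j\|_2^2.$$
Convolution with the cap kernel cancels the factor $(1+\ell)^3$. The function $u\mapsto\int_{\theta\cdot u\ge1/2}hY\,d\theta$ therefore has $L^2$ norm at most $C$. It is a polynomial of degree at most $L+n$, so its supremum norm is at most $L+n+1$ times its $L^2$ norm. This proves the last bound. ∎
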